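# Influence Contribution without Timestamps: An FPRAS for All Submodular Threshold Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An advertiser often learns who engaged with a campaign, but not when. Without timestamps, the cascades that explain the result no longer lie in a known acyclic graph, and conditioning on the result couples all users.

We solve this inference problem for the general threshold model with monotone submodular activation functions, given by value oracles on an arbitrary directed network. When the complete final set of engaged users is observed, we obtain a fully polynomial-time randomized approximation scheme (FPRAS) for its likelihood, an approximate sampler for the missing timestamps, and an FPRAS for every influencer's Shapley contribution to every user. Earlier algorithms for this likelihood cover the linear threshold and independent cascade models. They rely on a live-edge representation, which submodular models generally lack.

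Our key result is that, up to an explicit factor, the likelihood is a mixed volume of polymatroids. The Alexandrov–Fenchel inequality then yields a rapidly mixing random walk, which we implement with Chen and Liu's FPRAS for mixed discriminants. We also show that, unless NP = RP, neither approximation scheme extends to subadditive functions, even those within a factor $1+\eta$ of a submodular function for fixed $\eta>0$.

## 1 INTRODUCTION

A social advertising campaign starts from a few influencers and spreads by word of mouth. Afterwards, the platform must decide how much of the result each influencer brought about. Zhu, Tang, Tang and Chen [19] formulated this as *influence contribution allocation* (ICA) and identified its solution with a Shapley value. They gave an exact algorithm for the linear threshold (LT) model and an FPRAS for the independent cascade (IC) model.

Their algorithms require the activation time of every user. Timestamps make the relevant graph acyclic, so the activation of each user can be explained independently. A list of buyers or a survey provides no such order.

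Consider an LT network with influencers $a,b$ and users $x,y$. The edges $a\to x$, $y\to x$, $b\to y$ and $x\to y$ have weights $0.1$, $0.8$, $0.3$ and $0.6$. Suppose both users engage. Explaining each user separately gives total weight $0.9\cdot0.9=0.81$. However, $0.48$ of this weight belongs to the impossible explanation in which $x$ and $y$ activate each other. The true likelihood is $0.33$, and the contributions of $a$ and $b$ are $0.15/0.33$ and $0.51/0.33$. A large network can have exponentially many overlapping circular explanations.

Under LT, the directed matrix-tree theorem removes them. Under IC, the problem is directed root-to-all reliability, for which an FPRAS was found only in 2026 [3]. Both solutions use *live edges*: each user draws a random set of triggers and engages when one of them does.

The standard setting for predicting influence is much broader. It allows any activation function with diminishing returns [12, 14], and such functions need not have live edges. For example, let a user with three friends engage with probability $1/2$ after one friend does, and surely after two do. By inclusion–exclusion, her trigger set would consist of all three friends with probability $-1/2$.

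We show that diminishing returns are enough for inference as well. Section 2 gives the precise definitions.

**Theorem 1.1.** *Consider a general threshold model on a node set $V$ whose activation functions are monotone and submodular, and are given by value oracles of precision $b$. Suppose the influencer set $S$ is known, and the set of engaged users is observed to be exactly $U$, an event of positive probability. In time polynomial in $|V|$, $b$, $1/\varepsilon$ and $\log(1/\delta)$, one can:*

1. *compute an $(\varepsilon,\delta)$-approximation of the probability of this observation;*
2. *sample timestamps within total variation distance $\varepsilon$ of their conditional distribution;*
3. *compute an $(\varepsilon,\delta)$-approximation of each contribution $\psi_v(s)$ of an influencer $s$ to a user $v$, and of each total contribution $\psi(s)$.*

The errors in parts 1 and 3 are relative, even for exponentially small quantities. Our contributions are as follows.

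- We associate a polytope with each user and prove that the probability of activating all users is the mixed volume of these polytopes (Theorem 3.3).
- We extend backtrack sampling to models without live edges. As a consequence, influence remains submodular after conditioning on the final set (Theorem 3.5 and Corollary 3.6).
- We turn these two identities into the algorithms of Theorem 1.1.
- We prove that parts 1 and 3 fail, unless NP = RP, for subadditive functions that are arbitrarily close to submodular ones (Theorem 6.1).

**Applications.** Part 3 allocates revenue from a list of engaged users. Part 1 addresses the misinformation problem raised in [19]. Given a list of candidate source sets with prior probabilities, it approximates the posterior probability of each candidate from the final set alone.

**Organization.** Section 2 defines the problem and recalls the geometric tools. Section 3 proves the two identities, and Section 4 gives the algorithms. Section 5 discusses earlier work, Section 6 proves hardness, and Section 7 concludes.

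## 2 PRELIMINARIES AND PROBLEM DEFINITION

### 2.1 Social Influence

The node set $V$ consists of influencers $S$ and users $V\setminus S$. Each user $v$ has a monotone function $f_v:2^{V\setminus\{v\}}\to[0,1]$ with $f_v(\emptyset)=0$. She also has an independent threshold $\theta_v$, uniform on $(0,1]$.

A coalition $A\subseteq S$ is active initially, and the other influencers stay inactive. In each round, an inactive user $v$ becomes active if $\theta_v\le f_v(X)$, where $X$ is the set active before that round. We write $T(A)$ for the final set of active users. By monotonicity, it does not depend on the order in which eligible users are activated.

Except in Section 6, every $f_v$ is *submodular*:
$$f_v(X)+f_v(Y)\ge f_v(X\cup Y)+f_v(X\cap Y).$$
This class includes IC, LT, all triggering models [12], the decreasing cascade model [13], and every concave nondecreasing function of a nonnegatively weighted sum of active neighbors.

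The model has *precision $b$* if every nonzero difference $f_v(Y)-f_v(X)$ with $X\subseteq Y$ is at least $2^{-b}$. For rational values, $b$ is linear in their bit length. As is customary for volume algorithms, running time counts oracle calls, real arithmetic operations including square roots and rounding, and draws of uniform or Gaussian variables.

For $0<\varepsilon,\delta<1$, an $(\varepsilon,\delta)$-approximation is within a factor $1\pm\varepsilon$ of the true value with probability at least $1-\delta$.

### 2.2 Problem Definition

**Definition 2.1.** Given the observation $T(S)=U$ and a user $v\in U$, let
$$\nu_v(A)=\Pr[v\in T(A)\mid T(S)=U],\qquad A\subseteq S.$$
The *contribution* of $s\in S$ to $v$ is the Shapley value
$$\psi_v(s)=\mathbb E\big[\nu_v(A\cup\{s\})-\nu_v(A)\big],$$
where $A$ is the set of predecessors of $s$ in a uniformly random order of $S$. The *total contribution* is $\psi(s)=\sum_{v\in U}\psi_v(s)$.

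By linearity, $\psi(s)$ is the conditional expectation of the Shapley value of the realized game $A\mapsto|T(A)|$. It is therefore the minimum mean-square-error estimator of that value, as in [19]. The game in [19] keeps only edges consistent with the observed timestamps. Ours keeps all influence among the engaged nodes.

### 2.3 Mixed Volumes

A *body* is a nonempty compact convex subset of $\mathbb R^n$. Its support function is $h_K(x)=\max_{y\in K}\langle x,y\rangle$. Let $B$ be the unit ball and $\Delta=\operatorname{conv}(0,e_1,\dots,e_n)$.

We normalize the mixed volume by $\mathrm{MV}(K,\dots,K)=n!\operatorname{vol}(K)$, so that $\mathrm{MV}(\Delta,\dots,\Delta)=1$. For a list of bodies $K$, the list $K_{-i}$ omits $K_i$. We use the following standard facts [16, Chapters 5 and 7], [18].

**(M1)** MV is nonnegative, symmetric, monotone, translation invariant and Minkowski linear in each argument. It extends multilinearly to differences of support functions. Applying a linear map $\Phi$ to all arguments multiplies it by $|\det\Phi|$.

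**(M2)** We have $\mathrm{MV}([0,z_1],\dots,[0,z_n])=|\det(z_1,\dots,z_n)|$. If $k$ arguments lie in translates of one subspace of dimension less than $k$, then MV is zero.

**(M3)** *Alexandrov–Fenchel inequality.* Fix $n-2$ bodies, and write $[K,K']$ for their mixed volume with $K$ and $K'$. Then $[K,K']^2\ge[K,K]\,[K',K']$.

**(M4)** Let $\omega$ be the uniform probability measure on the unit sphere, and let $c_n=n!\operatorname{vol}(B)$. For a smooth function $\varphi$ on the sphere, put $D^2\varphi=\nabla^2\varphi+\varphi I$, using spherical derivatives. At $u$, this is the Hessian of the 1-homogeneous extension of $\varphi$, restricted to $u^\perp$. For large $c$, the function $\varphi+c$ is a support function. Moreover,
$$\mathrm{MV}(\varphi_1,\dots,\varphi_n)=c_n\int\varphi_1\,\mathsf D(D^2\varphi_2,\dots,D^2\varphi_n)\,d\omega .$$

Here $\mathsf D$ is the *mixed discriminant*, the symmetric multilinear form with $\mathsf D(H,\dots,H)=\det H$. It is invariant under simultaneous orthogonal conjugation. It is monotone in each argument when the others are positive semidefinite.

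**Lemma 2.2 (Fenchel).** *In the notation of (M3), $[K,K]\,[K',K'']\le2\,[K,K']\,[K,K'']$.*

*Proof.* Apply (M3) to $K$ and $K'+tK''$ and drop nonnegative terms. This gives $([K,K']+t[K,K''])^2\ge2t\,[K,K]\,[K',K'']$. Take $t=[K,K']/[K,K'']$. Degenerate cases follow by continuity. ∎

We use one external algorithm.

**Theorem 2.3 (Chen and Liu [3, Section 1.1 and Appendix C.5]).** *There is an FPRAS for the mixed discriminant of rational positive semidefinite matrices.*

## 3 PROPERTY OF INFLUENCE CONTRIBUTION

### 3.1 Histories

**Definition 3.1.** An *instance* $g$ on a finite set $N$ is a family of monotone submodular functions $g_v:2^{N\setminus\{v\}}\to[0,1]$, with $g_v(\emptyset)>0$ allowed. Its cascade starts from the empty set and uses independent uniform thresholds. Let $Z(g)$ be the probability that all of $N$ becomes active.

A *history* is a map $\tau$ from $N$ onto $\{1,\dots,m\}$ for some $m$, recording activation rounds. Put $X_j=\{v:\tau(v)\le j\}$, and adopt the convention $g_v(X_{-1})=0$. A history confines each threshold to an interval, so
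$$\Pr[\tau]=\prod_{v\in N}\big(g_v(X_{\tau(v)-1})-g_v(X_{\tau(v)-2})\big),\qquad Z(g)=\sum_\tau\Pr[\tau].\tag{1}$$
In particular, $Z$ is multilinear in the functions $g_v$.

All instances constructed below inherit precision $b$, meaning that every nonzero factor in (1) is at least $2^{-b}$. Thus $Z(g)=0$ or $Z(g)\ge2^{-b|N|}$. We can decide which holds by repeatedly activating every $v$ with $g_v(X)>0$ and checking whether this reaches $N$.

For $A\subseteq S$ and $v\in U$, define an instance $g^{A,v}$ on $U\cup(S\setminus A)$ by
$$g^{A,v}_w(X)=f_w(A\cup X)\quad(w\in U),\qquad g^{A,v}_{s'}(X)=\mathbf 1[v\in X]\quad(s'\in S\setminus A).$$
In this instance, the remaining influencers start as soon as $v$ engages. The instance $g^{S,v}$ does not depend on $v$, and we call it $g^S$.

**Proposition 3.2.** *We have*
$$\Pr[T(S)=U]=Z(g^S)\prod_{w\notin S\cup U}\big(1-f_w(S\cup U)\big),\qquad \nu_v(A)=\frac{Z(g^{A,v})}{Z(g^S)}.$$

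*Proof.* The event $T(S)=U$ is the intersection of two independent events. The first is that $S$ activates all of $U$ in the network restricted to $S\cup U$. The second is that $\theta_w>f_w(S\cup U)$ for every other $w$.

On the second event, no coalition activates a user outside $U$. In the restricted network, $g^{A,v}$ activates everything exactly when $A$ activates $v$ and $S$ activates $U$. This uses the independence of the final set from the activation order. ∎

For a nonempty set $\Gamma$, define the *OR function* $o_\Gamma(X)=\mathbf 1[X\cap\Gamma\ne\emptyset]$. By Möbius inversion, the OR functions form a basis of the set functions that vanish at $\emptyset$. Together with the constant $1$, they form a basis of all set functions.

Consequently, a multilinear identity need only be checked on these deterministic rules. This remains valid when the coefficients of a submodular function in this basis are negative.

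### 3.2 Connection to Mixed Volume

Let $g$ be an instance on $N=\{1,\dots,n\}$. Add a symbol $r$ for spontaneous activation, with $e_r=0$ and $x_r=0$. On subsets of $N_v=(N\setminus\{v\})\cup\{r\}$, define
$$\hat g_v(X)=g_v(X\setminus\{r\})-g_v(\emptyset)\,\mathbf 1[r\notin X].$$
This function is monotone and submodular, takes values in $[0,1]$, and vanishes at $\emptyset$. The *influence polytope* of $v$ is the following linear image of its polymatroid:
$$P_v=\Big\{\sum_{u\in N_v}y_u(e_u-e_v)\ :\ y\ge0,\ \sum_{u\in X}y_u\le\hat g_v(X)\text{ for all }X\subseteq N_v\Big\}.$$

By Edmonds's greedy theorem [5],
$$h_{P_v}(x)=\int_{x_v}^{\infty}\hat g_v(\{u\in N_v:x_u>t\})\,dt.\tag{2}$$
This expression is linear in $g_v$, and it can be evaluated by sorting and $O(n)$ oracle calls.

Let $z_{vu}=\hat g_v(\{u\})(e_u-e_v)$. The definition of $P_v$ gives
$$[0,z_{vu}]\subseteq P_v\subseteq\sum_{u'\in N_v}[0,z_{vu'}],\qquad P_v\subseteq\Delta-e_v.\tag{3}$$

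**Theorem 3.3.** *For every instance, $Z(g)=\mathrm{MV}(P_1,\dots,P_n)$.*

*Proof.* Both sides are multilinear in the $g_v$, by (1), (2) and (M1). We may therefore assume that each $g_v$ is an OR function $o_{\Gamma_v}$ or the constant $1$. In the latter case put $\Gamma_v=\{r\}$. In both cases,
$$P_v=\operatorname{conv}\{e_u:u\in\Gamma_v\cup\{v\}\}-e_v.$$

Draw an edge $u\to v$ whenever $u\in\Gamma_v$. Then $Z(g)=1$ if $r$ reaches all of $N$, and $Z(g)=0$ otherwise.

In the first case, choose a spanning tree directed away from $r$, with parent map $p$. We have
$$[0,e_{p(v)}-e_v]\subseteq P_v\subseteq\Delta-e_v .$$
When parents are listed before their children, the vectors $e_{p(v)}-e_v$ form a triangular matrix with determinant $\pm1$. By (M1) and (M2), the mixed volume is both at least and at most $1$.

In the second case, let $W\ne\emptyset$ be the set of unreached nodes. Every $v\in W$ has $\Gamma_v\subseteq W$. Hence the $|W|$ polytopes $P_v$ with $v\in W$ lie in the space of vectors supported on $W$ whose coordinates sum to zero. This space has dimension $|W|-1$, so the mixed volume is zero by (M2). ∎

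**Example 3.4.** In the network of Section 1, $P_x$ is the parallelogram spanned by $-0.1e_x$ and $0.8(e_y-e_x)$. The polytope $P_y$ is spanned by $-0.3e_y$ and $0.6(e_x-e_y)$. Expanding with (M2) gives $0.03+0.06+0.24+0=0.33$. The circular explanation contributes zero because its two vectors are parallel.

### 3.3 Backtracking without Live Edges

A marginal contribution can be exponentially smaller than the two probabilities whose difference defines it. We therefore need a formula without subtraction.

Fix $s\in S$ and $v\in U$. Call a history $\tau$ of $g^{\{s\},v}$ *proper* if all influencers in $S\setminus\{s\}$ have timestamp $\tau(v)+1$. Other histories have probability zero.

For $w\in U$, put $X_w^+=\{s\}\cup X_{\tau(w)-1}$. Put $X_w^-=\{s\}\cup X_{\tau(w)-2}$ if $\tau(w)\ge2$, and $X_w^-=\emptyset$ otherwise. For $Y\subseteq(S\cup U)\setminus\{w\}$, define
$$p_w(Y)=f_w(X_w^+\cup Y)-f_w(X_w^-\cup Y).$$
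By monotonicity and submodularity, $p_w$ is nonnegative and nonincreasing. For a proper history, $\Pr[\tau]=\prod_{w\in U}p_w(\emptyset)$.

If $\Pr[\tau]>0$, the functions
$$f^\tau_w(Y)=1-p_w(Y)/p_w(\emptyset)$$
define a monotone threshold model on $S\cup U$. Let $T^\tau(A)$ be its final set of users, computed with fresh thresholds.

**Theorem 3.5.** *For every $A\subseteq S\setminus\{s\}$,*
$$Z(g^{A\cup\{s\},v})-Z(g^{A,v})=\sum_{\tau:\,\Pr[\tau]>0}\Pr[\tau]\,\Pr[v\notin T^\tau(A)].\tag{4}$$

*Proof.* Call a sequence $A=Y_0\subsetneq\dots\subsetneq Y_m$ a *run* if it adds only users of $U$ and $v\notin Y_m$. We allow $m=0$ and put $Y_{-1}=\emptyset$. For every proper $\tau$, let
$$Q(\tau)=\sum_{\text{runs}}\ \prod_{j=1}^m\ \prod_{w\in Y_j\setminus Y_{j-1}}\big(p_w(Y_{j-2})-p_w(Y_{j-1})\big)\prod_{w\in U\setminus Y_m}p_w(Y_m).$$

If $\Pr[\tau]>0$, then multiplying the lengths of the threshold intervals shows that $Q(\tau)=\Pr[\tau]\Pr[v\notin T^\tau(A)]$. If $\Pr[\tau]=0$, then some $p_w$ vanishes identically, so $Q(\tau)=0$. The right side of (4) thus equals $\sum_{\tau\text{ proper}}Q(\tau)$.

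Each product in $Q(\tau)$ has exactly one factor for each $w\in U$, and that factor is linear in $f_w$. Both sides of (4) are therefore multilinear in $(f_w)_{w\in U}$, and we may assume $f_w=o_{\Gamma_w}$.

Activation is now graph reachability. The left side of (4) is the indicator of three conditions: $S$ reaches all of $U$, $s$ reaches $v$, and $A$ does not reach $v$.

If either of the first two conditions fails, no history has positive probability. Otherwise exactly one does, and its probability is $1$. For this history, $\Gamma_w$ misses $X_w^-$ and meets $X_w^+$. Hence $p_w=1-o_{\Gamma_w}$ and $f_w^\tau=f_w$. The right side is therefore the same indicator. ∎

**Corollary 3.6.** *Each conditional game $\nu_v$ is monotone and submodular. If $\nu_v(\{s\})=0$, then $\psi_v(s)=0$. Otherwise,*
$$\psi_v(s)=\nu_v(\{s\})\cdot\chi,\qquad \chi=\Pr[v\notin T^\tau(A)]\ge1/|S|.\tag{5}$$
*Here $\tau$ has distribution $\Pr[\tau]/Z(g^{\{s\},v})$, and $A$ is an independent random predecessor set as in Definition 2.1.*

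*Proof.* The right side of (4) is nonnegative and nonincreasing in $A$. Divide by $Z(g^S)$ and average over $A$. With probability $1/|S|$ we have $A=\emptyset$, in which case $T^\tau(A)=\emptyset$. ∎

## 4 EFFICIENT COMPUTATION

We first approximate mixed volumes of bodies in a favorable position. We then bring the influence polytopes into such a position, and finally recover timestamps and contributions.

### 4.1 A Random Walk for Well-Placed Bodies

For $R,\kappa\ge1$, call a list $C=(C_1,\dots,C_n)$ *$(R,\kappa)$-placed* if $\mathrm{MV}(C)>0$ and
$$0\in C_i\subseteq RB,\qquad \mathrm{MV}(B,C_{-i})\le\kappa\,\mathrm{MV}(C)\qquad\text{for all }i.$$

**Proposition 4.1.** *Let $n\ge3$. Given the support functions of an $(R,\kappa)$-placed list, one can compute an $(\varepsilon,\delta)$-approximation of its mixed volume in time polynomial in $n$, $R$, $\kappa$, $1/\varepsilon$ and $\log(1/\delta)$.*

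Throughout this subsection, $\xi$ is a standard Gaussian vector and $h_i=h_{C_i}$. Set
$$\sigma=\frac{\varepsilon}{8n\kappa(R\sqrt n+1)},\qquad \beta=\frac{(n+2)R}{\sigma}.$$
Define $G_i(x,t)=\mathbb E\,h_i(x+t\xi)$ and
$$\tilde h_i(x)=G_i(x,\sigma|x|)+\sigma|x|,\qquad M_i(x)=\nabla_x^2G_i(x,\sigma),\qquad H_i=M_i+\sigma(1+\sigma\operatorname{tr}M_i)I.$$

**Lemma 4.2.** *Each $\tilde h_i$ is smooth away from $0$ and is the support function of a body $\tilde C_i$. These bodies satisfy*
$$\mathrm{MV}(C)\le\mathrm{MV}(\tilde C)\le\mathrm{MV}(C)/(1-\varepsilon/8).$$
*For unit vectors $u,u'$, the matrix $D^2\tilde h_i(u)$ is the restriction of $H_i(u)$ to $u^\perp$, and*
$$\sigma\le\tilde h_i(u)\le\beta,\qquad \sigma I\preceq H_i(u)\preceq\beta I,\qquad \|H_i(u)-H_i(u')\|\le\frac{2\beta}{\sigma}|u-u'|.$$

*Proof.* The function $G_i$ is jointly convex and even in $t$, so it is nondecreasing for $t\ge0$. Hence $\tilde h_i$ is convex. It is also 1-homogeneous, and Gaussian convolution makes it smooth away from $0$.

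Since $h_i$ is convex, nonnegative and $R$-Lipschitz,
$$h_i(x)+\sigma|x|\le\tilde h_i(x)\le h_i(x)+t_0|x|,\qquad t_0=\sigma(R\sqrt n+1).$$
This proves the bounds on $\tilde h_i$ and gives $C_i\subseteq\tilde C_i\subseteq C_i+t_0B$.

Let $C(t)$ be the list of bodies $C_i+tB$. Put $F(t)=\mathrm{MV}(C(t))$ and $F_i(t)=\mathrm{MV}(B,C(t)_{-i})$. Then $F'=\sum_iF_i$. By Lemma 2.2,
$$F''=\sum_{i\ne j}\mathrm{MV}(B,B,C(t)_{-i,-j})\le\sum_{i\ne j}\frac{2F_iF_j}{F}\le\frac{2(F')^2}{F}.$$
Thus $1/F$ is convex on $[0,\infty)$. Its tangent at $0$ gives
$$\frac1{F(t_0)}\ge\frac{1-n\kappa t_0}{F(0)}=\frac{1-\varepsilon/8}{F(0)},$$
which proves the mixed volume bounds.

For $a\perp u$, differentiate $\tilde h_i(u+ta)$ twice at $t=0$. The heat equation $\partial_tG_i=t\operatorname{tr}\nabla_x^2G_i$ gives the stated formula for $D^2\tilde h_i$.

Finally, $M_i\succeq0$ by convexity. For unit vectors $a,a'$, Gaussian integration by parts gives
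$$a^\top M_ia=\sigma^{-1}\,\mathbb E\big[\partial_ah_i(x+\sigma\xi)\langle a,\xi\rangle\big]\le R/\sigma,$$
$$|\partial_{a'}(a^\top M_ia)|=\sigma^{-2}\,\Big|\mathbb E\big[\partial_ah_i(x+\sigma\xi)\big(\langle a,\xi\rangle\langle a',\xi\rangle-\langle a,a'\rangle\big)\big]\Big|\le2R/\sigma^2.$$
The bounds on $H_i$ follow. ∎

For $0\le k\le n-1$, define
$$q_k(u)=\mathsf D\big(D^2\tilde h_1(u),\dots,D^2\tilde h_k(u),I,\dots,I\big),$$
with $n-1$ arguments in total. Let $\pi_k$ be the probability measure proportional to $q_k\,d\omega$. Note that $q_0=1$ and $\sigma\le q_{k+1}/q_k\le\beta$.

These densities vary slowly. Let $O$ be a plane rotation taking $u$ to $u'$, so that $\|O-I\|=|u-u'|$. Lemma 4.2 gives
$$O^\top H_i(u')O\preceq\big(1+4\beta|u-u'|/\sigma^2\big)H_i(u).$$
By the monotonicity and invariance of $\mathsf D$,
$$|\log q_k(u)-\log q_k(u')|\le L|u-u'|,\qquad L=4n\beta/\sigma^2.\tag{6}$$

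The next lemma is the classical spectral form of the Alexandrov–Fenchel inequality; see [18].

**Lemma 4.3.** *For $k\le n-2$ and every smooth $\varphi$ on the sphere, $\operatorname{Var}_{\pi_k}\varphi\le\mathbb E_{\pi_k}|\nabla\varphi|^2$.*

*Proof.* In (M3), fix the $n-2$ bodies $\tilde C_1,\dots,\tilde C_k,B,\dots,B$. Let $\mathcal H$ be the list of their matrices $D^2h$. The constant function $1$ is the support function of $B$, and $q_k=\mathsf D(I,\mathcal H)$.

We may assume $\int\varphi q_k\,d\omega=0$, that is, $[\varphi,1]=0$. Applying (M3) to $\varphi+c$ and $1$ for large $c$ gives $[\varphi,\varphi]\le0$.

By (M4), the symmetry $[1,\varphi^2]=[\varphi^2,1]$ says that $\int\mathsf D(\nabla^2(\varphi^2),\mathcal H)\,d\omega=0$. Since $\nabla^2(\varphi^2)=2\varphi\nabla^2\varphi+2\nabla\varphi\nabla\varphi^\top$, we obtain
$$0\ge\frac{[\varphi,\varphi]}{c_n}=\int\varphi^2q_k\,d\omega-\int\mathsf D(\nabla\varphi\nabla\varphi^\top,\mathcal H)\,d\omega.$$
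The lemma follows from $\nabla\varphi\nabla\varphi^\top\preceq|\nabla\varphi|^2I$. ∎

Set $\rho=1/(2L\sqrt n)$ and consider the following walk on the sphere. From $u$, stay put with probability $1/2$. Otherwise propose $u'=(u+\rho\xi)/|u+\rho\xi|$ and accept it with probability $\min(1,q_k(u')/q_k(u))$.

The proposal density depends only on $\langle u,u'\rangle$. Hence the walk is reversible with respect to $\pi_k$.

**Lemma 4.4.** *For $k\le n-2$, this walk has spectral gap $\Omega(\rho^2/n)$. Started from $\omega$, it is within total variation distance $\gamma$ of $\pi_k$ after $O\big(n\rho^{-2}(n\log(\beta/\sigma)+\log(1/\gamma))\big)$ steps.*

*Proof.* Let $\varphi$ be bounded and measurable, and extend it 0-homogeneously to $\mathbb R^n\setminus\{0\}$. Define
$$\mathcal J(u)=\mathbb E\big[e^{-|\xi|/\sqrt n}(\varphi(u+\rho\xi)-\varphi(u))^2\big].$$
We have $|u'-u|\le2\rho|\xi|$, so by (6) the acceptance probability is at least $e^{-|\xi|/\sqrt n}$. The Dirichlet form of the walk at $\varphi$ is therefore at least $\frac14\mathbb E_{\pi_k}\mathcal J$.

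The function $\bar\varphi(x)=\mathbb E\,\varphi(x+\rho\xi)$ is smooth, and
$$\nabla\bar\varphi(u)=\rho^{-1}\mathbb E\big[(\varphi(u+\rho\xi)-\varphi(u))\,\xi\big].$$
From $|\xi|/\sqrt n\le1+|\xi|^2/(4n)$ we get $\mathbb E\,e^{|\xi|/\sqrt n}=O(1)$ and $\mathbb E\,|\xi|^2e^{|\xi|/\sqrt n}=O(n)$. Cauchy–Schwarz now gives, on the sphere,
$$(\bar\varphi-\varphi)^2\le O(1)\,\mathcal J,\qquad |\nabla\bar\varphi|^2\le O(n/\rho^2)\,\mathcal J.$$

Applying Lemma 4.3 to $\bar\varphi$ yields
$$\operatorname{Var}_{\pi_k}\varphi\le2\,\mathbb E_{\pi_k}(\varphi-\bar\varphi)^2+2\operatorname{Var}_{\pi_k}\bar\varphi\le O(n/\rho^2)\,\mathbb E_{\pi_k}\mathcal J.$$
This proves the gap. The mixing bound follows because the walk is lazy and $d\omega/d\pi_k\le(\beta/\sigma)^n$. ∎

*Proof of Proposition 4.1.* By (M4),
$$\mathrm{MV}(\tilde C)=c_n\left(\prod_{k=0}^{n-3}\mathbb E_{\pi_k}\frac{q_{k+1}}{q_k}\right)\mathbb E_{\pi_{n-2}}\frac{\tilde h_n\,q_{n-1}}{q_{n-2}}.$$
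Every integrand lies in $[\sigma^2,\beta^2]$. With exact access to $q_k$ and $\tilde h_n$, Lemma 4.4 and Hoeffding's inequality let us estimate all factors to relative error $\varepsilon/(8n)$, with probability at least $7/8$. This takes a polynomial number $m$ of evaluations and walk steps.

Approximate access suffices. We have
$$M_i(u)=\sigma^{-2}\,\mathbb E\big[(h_i(u+\sigma\xi)-h_i(u))(\xi\xi^\top-I)\big],$$
and the entries of this random matrix have polynomially bounded variance. For any inverse polynomial $\gamma$, averaging and rounding therefore give symmetric rational approximations of the matrices $D^2\tilde h_i(u)$, in an orthonormal basis of $u^\perp$. Their errors are at most $\gamma\sigma/n$ in norm, except with probability $\gamma$.

These approximations lie between $1-\gamma/n$ and $1+\gamma/n$ times the true matrices in the semidefinite order. Theorem 2.3 then evaluates $q_k(u)$ to relative error $O(\gamma)$, except with probability $O(\gamma)$. Averaging evaluates $\tilde h_n(u)$ to the same accuracy.

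Couple the approximate and exact walks using the same proposals. Each step separates them with probability $O(\gamma)$. Taking $\gamma$ to be a sufficiently small constant times $\varepsilon/(nm)$ gives, with Lemma 4.2, an $(\varepsilon,1/4)$-approximation of $\mathrm{MV}(C)$. The median of $O(\log(1/\delta))$ repetitions has the required confidence. ∎

### 4.2 An FPRAS for the Likelihood

The influence polytopes need not be well placed, since their widths can differ exponentially. We thicken them and then remove the thickening gradually, using each stage's estimates to place the next. This follows the reweighting idea of Jerrum, Sinclair and Vigoda [10].

For $t>0$, consider the $n+1$ bodies
$$K_0=\Delta,\qquad K_v=P_v+t\Delta\quad(v\in N).$$
Let $m_i=\mathrm{MV}(K_{-i})>0$ for $0\le i\le n$. Define the vector lists
$$\Sigma_0=(e_u)_{u\in N},\qquad \Sigma_v=(z_{vu})_{u\in N_v}\cup(te_u)_{u\in N}.$$
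Each list has at most $2n$ members. By (3), $K_l$ contains every segment $[0,z]$ with $z\in\Sigma_l$, and is contained in their sum.

Given positive weights $\lambda_0,\dots,\lambda_n$, use a Cholesky factorization to find $\Phi$ with
$$\sum_{l=0}^n\sum_{z\in\Sigma_l}(\lambda_l\Phi z)(\lambda_l\Phi z)^\top=I,\qquad\text{and put}\qquad C_l=\lambda_l\Phi K_l.\tag{7}$$
Such a $\Phi$ exists because $\Sigma_0$ is a basis. The support functions of the $C_l$ are available from (2).

**Lemma 4.5.** *If $m_l/4\le\lambda_l\le4m_l$ for all $l$, then every list $C_{-i}$ is $\big(2n,\,128n(n+1)\big)$-placed.*

*Proof.* By (7), every vector $z'=\lambda_l\Phi z$ has length at most $1$. Hence $0\in C_l\subseteq2nB$.

Also $\sum_{z'}|\langle z',x\rangle|\ge|x|$, so $B\subseteq\sum_{z'}[-z',z']$. For any $n-1$ fixed bodies, this implies
$$\mathrm{MV}(B,\cdot)\le2\sum_{z'}\mathrm{MV}([0,z'],\cdot)\le4n\sum_{l=0}^n\mathrm{MV}(C_l,\cdot).\tag{8}$$

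Put
$$m_i'=\mathrm{MV}(C_{-i})=|\det\Phi|\,\Big(\prod_l\lambda_l\Big)\,\frac{m_i}{\lambda_i}.\tag{9}$$
These numbers are within a factor $16$ of one another.

Fix $j\ne i$. If $l\in\{i,j\}$, then $\mathrm{MV}(C_l,C_{-i,-j})$ equals $m_j'$ or $m_i'$. Otherwise, apply Lemma 2.2 with the bodies $C_{-i,-j,-l}$ fixed and $(K,K',K'')=(C_l,C_i,C_j)$. This gives
$$\mathrm{MV}(C_l,C_{-i,-j})\cdot m_l'\le2\,m_j'\,m_i'.$$
In every case, $\mathrm{MV}(C_l,C_{-i,-j})\le32m_i'$. Substituting into (8) proves the lemma. ∎

**Algorithm 1: Likelihood of Full Activation**

*Input:* an instance $g$ of precision $b$ on $n$ nodes, and $\varepsilon,\delta$.
*Output:* an $(\varepsilon,\delta)$-approximation of $Z(g)$.

1. If $Z(g)=0$, return $0$. If $n\le2$, evaluate (1) and return it.
2. Set $t\leftarrow2n$, $\lambda_0\leftarrow t^n$, and $\lambda_v\leftarrow t^{n-1}$ for $v\in N$.
3. While $t>\varepsilon2^{-bn}/(8n)$:
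   - (a) Set $t\leftarrow(1-1/(2n))\,t$ and construct the bodies $C_l$ by (7).
   - (b) Estimate every $m_i'$ to relative error $\varepsilon/4$ using Proposition 4.1.
   - (c) Convert these into estimates of the $m_i$ by (9), and take them as the new weights $\lambda_i$.
4. Return $\lambda_0$.

**Theorem 4.6.** *Algorithm 1 returns an $(\varepsilon,\delta)$-approximation of $Z(g)$ in time polynomial in $n$, $b$, $1/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* Divide the failure probability $\delta$ equally among the calls to Proposition 4.1. We show that, while all calls succeed, each $\lambda_l$ is within a factor $2$ of $m_l$ at the start of every iteration.

By (3), we have $t\Delta\subseteq K_v\subseteq(t+1)\Delta-e_v$. The invariant therefore holds initially, since $(1+1/(2n))^n<2$.

After $t$ is decreased, each new $K_v$ lies between the old one and $1-1/(2n)$ times the old one. Each $m_l$ thus decreases by a factor of at most $2$. Lemma 4.5 applies, so the calls in step 3(b) are valid and restore the invariant.

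At termination, expand $m_0$ multilinearly. Theorem 3.3 and the inclusion $P_v\subseteq\Delta-e_v$ give
$$Z(g)\le m_0\le Z(g)+(1+t)^n-1\le Z(g)+2nt\le(1+\varepsilon/4)Z(g).$$
The last step uses $Z(g)\ge2^{-bn}$. The output is therefore within a factor $1\pm\varepsilon$ of $Z(g)$.

There are $O(n(bn+\log(n/\varepsilon)))$ iterations. Each makes $n+1$ calls with $R=O(n)$ and $\kappa=O(n^2)$, so the total time is polynomial. ∎

Together with Proposition 3.2, this proves part 1 of Theorem 1.1.

### 4.3 Sampling the Timestamps

We reveal a history one decision at a time, as in the standard reduction from sampling to counting [11]. A state consists of an active set $X$ and known bounds $\theta_w>\ell_w$ for $w\notin X$. Each $\ell_w$ is either $0$ or a value $g_w(X')$ with $X'\subseteq X$.

The functions
$$g'_w(Y)=g_w(X\cup Y)-\ell_w\qquad(w\in N\setminus X)$$
form another instance of precision $b$. Write $Z(X,\ell)=Z(g')$, with value $1$ when $X=N$. This is the volume of the remaining threshold vectors that respect the bounds and complete the cascade.

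**Algorithm 2: Timestamp Sampling**

*Input:* an instance $g$ with $Z(g)>0$, and $\varepsilon$.
*Output:* a history $\tau$.

1. Set $X\leftarrow\emptyset$ and $\ell\leftarrow0$.
2. For $j=1,2,\dots$ until $X=N$, set $X^*\leftarrow X$ and process each $w\notin X^*$ as follows:
   - (a) Let $\ell'$ equal $\ell$, except that $\ell'_w=g_w(X^*)$.
   - (b) Use Algorithm 1 to estimate $a_1=(\ell'_w-\ell_w)\,Z(X\cup\{w\},\ell)$ and $a_0=Z(X,\ell')$.
   - (c) With probability $a_1/(a_0+a_1)$, add $w$ to $X$ and set $\tau(w)\leftarrow j$. Otherwise set $\ell\leftarrow\ell'$.

**Proposition 4.7.** *Algorithm 2 can be run in polynomial time so that its output is within total variation distance $\varepsilon$ of the distribution $\Pr[\tau]/Z(g)$.*

*Proof.* The weights $a_1$ and $a_0$ split $Z(X,\ell)$ according to whether $\theta_w\le g_w(X^*)$. With exact weights, every decision has its correct conditional probability.

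Zero weights are detected exactly, so the algorithm never enters a state of weight zero. In particular, each round activates at least one node, and there are at most $n^2$ decisions. Run Algorithm 1 with error and failure probability $O(\varepsilon/n^2)$. Coupling the decisions one by one proves the bound. ∎

Applying this to $g^S$ proves part 2 of Theorem 1.1.

### 4.4 Accurate Estimate of Contributions

*Proof of Theorem 1.1, part 3.* Fix $s$ and $v$. If $Z(g^{\{s\},v})=0$, return $0$. Otherwise, estimate $\nu_v(\{s\})=Z(g^{\{s\},v})/Z(g^S)$ by Algorithm 1, and estimate the factor $\chi$ in (5) by repeating this trial:

1. Draw a history $\tau$ of $g^{\{s\},v}$ with Algorithm 2, to total variation error $O(\varepsilon/|S|)$.
2. Draw the predecessor set $A$ of $s$ in a uniformly random order of $S$.
3. Simulate the model $f^\tau$ from $A$, and record whether $v$ stays inactive.

Since $\chi\ge1/|S|$, a total of $O(|S|^2\varepsilon^{-2}\log(1/\delta))$ trials estimates it to relative error $O(\varepsilon)$. Corollary 3.6 then gives $\psi_v(s)$.

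Replace $\delta$ by $\delta/|V|^2$ to obtain all pairs $(s,v)$ simultaneously. The terms $\psi_v(s)$ are nonnegative, so their sum $\psi(s)$ has the same relative error. ∎

## 5 RELATED WORK

**Attribution and diffusion.** Zhu et al. [19] introduced ICA with timestamps, together with influencer backtrack sampling. The functions $f^\tau$ in Section 3.3 play the role of their conditioned live edges. Shen, Gilad and Roy [17] study Shapley attribution under IC before any outcome is observed.

Kempe, Kleinberg and Tardos [12] introduced the general threshold model. Mossel and Roch [14] proved that submodular activation functions give submodular influence, and Corollary 3.6 shows that this survives conditioning on the final set. Chen [2] recently proved the higher-order version of their theorem, by an argument that also draws on triggering models.

**Likelihood of a final set.** For IC, this is a network reliability problem. Gorodezky and Pak [7] proposed cluster popping, and Guo and Jerrum [8] proved that it is efficient on bidirected graphs. Feng, Fu and Guo [6] obtained an FPRAS for two-terminal reliability.

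The closest result is the FPRAS of Chen and Liu for directed root-to-all reliability [3, Corollary C.12], which is the IC case of Theorem 1.1, part 1. We know of no earlier FPRAS for the final-set likelihood of general submodular models.

**Mixed volumes.** The mixed volume of coordinate simplices used in Theorem 3.3 is a case of Postnikov's formula [15]. Ardila, Benedetti and Doker [1] extended that formula to generalized permutohedra through signed Minkowski sums. Our observation is that, once each user is included in her own simplex, Postnikov's condition becomes activation of the whole network. Submodularity then makes the signed sum a convex body.

Dyer, Gritzmann and Hufnagel [4] studied the complexity of mixed volumes, and Gurvits [9] approximated them within a simply exponential factor. Chen and Liu [3] announce a forthcoming FPRAS for mixed volumes of general convex bodies, based on their mixed discriminant algorithm. We have not seen its proof and claim no priority for approximating mixed volumes. Sections 4.1 and 4.2 give a complete argument for the polytopes needed here, and a general scheme could replace them.

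The spectral reading of the Alexandrov–Fenchel inequality goes back to Hilbert and was developed by Shenfeld and van Handel [18]. The smoothing in Lemma 4.2 is a Gaussian version of a classical construction [16, Section 3.4].

## 6 HARDNESS BEYOND SUBMODULARITY

A function is *subadditive* if $f(X\cup Y)\le f(X)+f(Y)$. Every nonnegative submodular function is subadditive. We show that this weaker property does not suffice, using the usual amplification of independent sets.

**Theorem 6.1.** *Fix a rational $\eta\in(0,1]$. Consider models with two influencers in which every activation function is monotone, subadditive, and between $o_\Gamma/(1+\eta)$ and $o_\Gamma$ for some set $\Gamma$. Unless NP = RP, no randomized polynomial-time algorithm approximates the likelihood within a factor $2$, or $\psi_v(s)$ within additive error $\eta/20$. There is also no FPRAS for $\psi(s)$.*

*Proof.* Let $H$ be a graph on $n_0\ge1$ vertices, and let $k\ge1$. We decide whether its independence number $\alpha$ is at least $k$.

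Choose an even $m=O(n_0)$ with $(1+\eta)^{m/2}\ge2^{n_0}\cdot8/\eta$. Replace each vertex by $m$ nonadjacent copies and each edge by a complete bipartite graph. Add a set $J$ of $m(k-\frac12)$ nonadjacent vertices, each adjacent to every copy. Call the resulting vertex set $U$, and write $N(w)$ for the neighborhood of $w$.

Add influencers $s_1,s_2$, and define
$$f_w(X)=\begin{cases}1&\text{if }X\supseteq N(w)\cup\{s_1\},\\ 1/(1+\eta)&\text{otherwise, if }X\text{ meets }N(w)\cup\{s_1,s_2\},\\ 0&\text{otherwise.}\end{cases}$$
These functions have the required form. They are subadditive because $2/(1+\eta)\ge1$.

Let $I=\{w:\theta_w>1/(1+\eta)\}$. Two adjacent members of $I$ block each other, so $T(S)=U$ exactly when $I$ is independent. In that case, $T(\{s_1\})=U$ and $T(\{s_2\})=U\setminus I$. Hence
$$\Pr[T(S)=U]=(1+\eta)^{-|U|}\sum_{I\text{ independent}}\eta^{|I|},\qquad \psi_v(s_2)=\tfrac12\Pr[v\notin I\mid T(S)=U].$$

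An independent set lies either in $J$ or among the copies. Sets of the first kind have total weight $w_J=(1+\eta)^{m(k-1/2)}$. Sets of the second kind have total weight between $(1+\eta)^{m\alpha}$ and $2^{n_0}(1+\eta)^{m\alpha}$. Fix $v\in J$.

- If $\alpha\ge k$, the total weight is at least $16w_J/\eta$. The conditional probability of $v\in I$ is then at most $\eta/8$.
- If $\alpha\le k-1$, the total weight is at most $9w_J/8$. That probability is then at least $\frac89\cdot\frac{\eta}{1+\eta}\ge4\eta/9$.

The two likelihood ranges are separated by a factor greater than $4$. The two ranges of $\psi_v(s_2)$ are separated by more than $\eta/10$. Either approximation would therefore decide whether $\alpha\ge k$.

Finally, attach $M=\lceil100|U|/\eta\rceil$ new users with activation function $o_{\{v\}}$, all observed active. Then $\psi(s_2)/M$ is within $\eta/100$ of $\psi_v(s_2)$. An FPRAS for $\psi(s_2)$ would thus give the additive approximation just ruled out. ∎

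The difficulty comes from the missing timestamps. Given all timestamps, the thresholds of any monotone model are independent and uniform on known intervals. Direct simulation then approximates contributions to additive error.

## 7 CONCLUSION

When activation functions are monotone and submodular, the complete final set of a campaign suffices for polynomial-time inference. One can approximate its likelihood, sample the missing timestamps, and approximate each influencer's contribution with relative error. The reason is geometric: the probability that a submodular cascade activates everyone is a mixed volume. Arbitrarily small multiplicative departures from submodularity can make the problem NP-hard.

The running time has high polynomial degree, and we report no experiments. It remains open whether a combinatorial sampler can achieve the same guarantees at the scale of real social networks.
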